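\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,tabularx,etoolbox}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vhat}{\widehat v}
\numberwithin{equation}{section}
\AtEndEnvironment{proof}{\qed}

\begin{document}
\title{A Short Proof for the Multiple-Choice Secretary Problem with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Multiple-Choice Secretaries with Predictions}
\institute{}
\maketitle

\begin{abstract}
In the multiple-choice secretary problem with predictions, candidates with
nonnegative values arrive in uniformly random order, an estimate of each value
is known beforehand, and at most $k$ candidates may be accepted. Yuan, Cai, Gao,
and Tang proved that the Learned Kleinberg algorithm of Fujii and Yoshida, with
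a suitable threshold, has competitive ratio at least
$\max\{0,1-\min\{32/\sqrt k,4\eps\}\}$, where $\eps$ is the largest relative
prediction error. We give a shorter proof for the same algorithm, threshold, and
constants. One argument replaces their separate analyses of few and many errors.
Apart from the guarantee of Kleinberg's algorithm, which Learned Kleinberg calls
as a subroutine, it uses only counting and the symmetry of a random permutation.
\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm with predictions should profit from them when they are right
and lose little when they are wrong. The multiple-choice secretary problem is a
basic test of this aim. Candidates reveal their values one at a time, in
uniformly random order, and each must be accepted or rejected on the spot. At
most $k$ can be accepted, and their total value is compared with the sum $\OPT$
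of the $k$ largest values. An algorithm has \emph{loss} at most $\delta$ if it
collects at least $(1-\delta)\OPT$ in expectation. Kleinberg~\cite{kleinberg2005}
obtained loss $5/\sqrt k$ with no predictions at all.

Fujii and Yoshida~\cite{fujii2024} give the algorithm a predicted value for every
candidate. Their algorithm, Learned Kleinberg, trusts the predictions until one
is seen to be wrong by more than a threshold, and then hands the remaining slots
to Kleinberg's algorithm. They bounded its loss by
$O(\min\{\log k/\sqrt k,\eps\})$, where $\eps$ is the largest relative error.
Yuan, Cai, Gao, and Tang~\cite{yuan2026} removed the logarithm: with threshold
$\min\{1/2,8/\sqrt k\}$, the loss is at most $\min\{32/\sqrt k,4\eps\}$. Theirs is
the only earlier proof of this bound that we know of. Both analyses split
according to the number $m$ of candidates whose error exceeds the threshold, and
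treat small and large $m$ by different arguments.

\paragraph{Our result.}
We prove the theorem of Yuan et al.\ without this split. Their few-error argument
pays for $m$ disagreements between the predicted top-$k$ set and a benchmark set,
which is affordable only for $m=O(\sqrt k)$. We pay for a disagreement only if it
arrives before the switch. To this end we choose a nearly optimal benchmark that
disagrees with the predicted set on at most $m$ \emph{accurately predicted}
candidates. Each of them precedes all $m$ errors with probability $1/(m+1)$. So,
whatever $m$ is, the algorithm departs from the benchmark less than once in
expectation before it switches.

It remains to show that enough slots are usually left at the switch, and for this
the arrival rank of a single erroneous candidate suffices. The distribution of the
switching time is never computed. Table~\ref{tab:comparison} compares the three
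analyses, and Section~\ref{sec:related} lists the steps we take from the earlier
two.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\textwidth}{@{}lllX@{}}
\toprule
Work & Worst-case loss & Cases for $m\ge1$ & Probabilistic tools\\
\midrule
Fujii--Yoshida~\cite{fujii2024} & $O(\log k/\sqrt k)$ & few, many &
Continuous time, binomial moments, high-probability bounds\\[3pt]
Yuan et al.~\cite{yuan2026} & $32/\sqrt k$ & one, few, many &
Continuous time, binomial mixtures, two couplings, a reciprocal-moment identity\\[3pt]
This paper & $32/\sqrt k$ & no split & Uniform ranks\\
\bottomrule
\end{tabularx}
\caption{Analyses of Learned Kleinberg. Each treats Kleinberg's algorithm as a
black box.}\label{tab:comparison}
\end{table}

\section{Problem and algorithm}\label{sec:model}

\subsection{Model and prediction error}

We use the model of~\cite{fujii2024}, with the conventions of~\cite{yuan2026}. The
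candidates form a set $N$ of size $n$, and the capacity satisfies $1\le k\le n$.
Values $v_i\ge0$ and predictions $\vhat_i\ge0$ are fixed, and the candidates then
arrive in uniformly random order. The algorithm is given $n$, $k$, and the
predictions at the start. When $i$ arrives, it sees $i$ and $v_i$ and makes a
final decision. The set $A$ of accepted candidates must satisfy $|A|\le k$.

For a vector $x$ and a set $Y\subseteq N$, put $x(Y)=\sum_{i\in Y}x_i$. Let $P$
consist of the $k$ candidates with the largest predictions and $O$ of the $k$ with
the largest values, with ties resolved by a fixed rule. Then $\OPT=v(O)$. The
prediction error is
\[
\eps=\max_{i\in N}\frac{|\vhat_i-v_i|}{v_i},
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. Expectations are over the arrival order
and the algorithm's coins.

\subsection{Algorithm design}

Write $\OPT_q(Z)$ for the largest value of a subset of $Z$ with at most $q$
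members. For each integer $q\ge1$, Kleinberg~\cite{kleinberg2005} gives a
randomized online algorithm $\K_q$ with the following property. If a set $Z$ of
known size and with nonnegative values arrives in uniformly random order, then
$\K_q$ accepts at most $q$ candidates, and
\begin{equation}\label{eq:kleinberg}
\E[v(\K_q(Z))]\ge\left(1-\frac5{\sqrt q}\right)\OPT_q(Z).
\end{equation}
By convention, $\K_0$ accepts nobody and $\K_q$ accepts everybody if $q\ge|Z|$.
Inequality~\eqref{eq:kleinberg} is the only result we use without proof. It is
quoted in the same way in~\cite{yuan2026}.

\newcounter{algorithm}
\refstepcounter{algorithm}\label{alg:learned}
\begin{center}
\begin{minipage}{0.96\textwidth}
\hrule\vspace{6pt}
\textbf{Algorithm \thealgorithm. Learned Kleinberg~\cite{fujii2024}}\\
\textit{Parameter:} a threshold $\theta\in[0,1)$.\\[3pt]
Start from $A=\varnothing$. As long as $|A|<k$, treat the next arrival $i$ as follows.
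\begin{enumerate}
\item If $|\vhat_i-v_i|\le\theta v_i$, accept $i$ exactly when $i\in P$.
\item Otherwise \emph{switch}: accept $i$, and leave all later arrivals to the
\emph{fallback} $\K_q$, where $q$ is the number of slots still free.
\end{enumerate}
\vspace{2pt}\hrule
\end{minipage}
\end{center}

\subsection{Main guarantees}

\begin{theorem}[Yuan et al.~\cite{yuan2026}]\label{thm:main}
Let $\theta=\min\{1/2,8/\sqrt k\}$. On every input, the output of
Algorithm~\ref{alg:learned} has
\[
\E[v(A)]\ge\max\left\{0,1-\min\left\{\frac{32}{\sqrt k},4\eps\right\}\right\}\OPT.
\]
If $\eps=0$, then $v(A)=\OPT$ whatever the arrival order.
\end{theorem}

As in~\cite{yuan2026}, the work lies in a bound for arbitrary predictions. Theorem~2
of that paper is the last bound below with $16$ in place of $15$.

\begin{theorem}\label{thm:robust}
For any threshold $\theta\in[0,1)$ and any predictions, the output of
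Algorithm~\ref{alg:learned} has
\[
\E[v(A)]\ge\frac{1-\theta}{1+\theta}\left(1-\frac{15}{\sqrt k}\right)\OPT
\ge\left(1-2\theta-\frac{15}{\sqrt k}\right)\OPT.
\]
\end{theorem}

\section{Proof overview and stopping-time setup}\label{sec:setup}

Given $\theta\in[0,1)$, put
\[
M=\{i:|\vhat_i-v_i|>\theta v_i\},\qquad m=|M|,\qquad
\alpha=\frac{1-\theta}{1+\theta}.
\]
Members of $M$ are \emph{erroneous}, and the other candidates are \emph{accurate}.
If $i\in P$ and $j\notin P$ are both accurate, then
$(1+\theta)v_i\ge\vhat_i\ge\vhat_j\ge(1-\theta)v_j$. Thus
\begin{equation}\label{eq:pair}
v_i\ge\alpha v_j\qquad\text{for all } i\in P\setminus M,\ j\notin P\cup M.
\end{equation}

\paragraph{The discounted benchmark.}
Discount the candidates outside $P$ by giving them the weights
\[
w_i=\begin{cases}v_i,&i\in P,\\ \alpha v_i,&i\notin P,\end{cases}
\qquad\text{so that}\qquad \alpha v_i\le w_i\le v_i.
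\]
List $N$ by nonincreasing weight, placing members of $P$ first among equal
weights. The benchmark $B$ consists of the first $k$ candidates on this list.
Hence
\begin{equation}\label{eq:Bvalue}
w(B)\ge w(O)\ge\alpha\OPT.
\end{equation}
The accurate candidates on which $P$ and $B$ disagree form the sets
\[
Q=(P\setminus B)\setminus M,\qquad L=(B\setminus P)\setminus M.
\]
Before the switch, a member of $Q$ wastes a slot and a member of $L$ is lost. None
of these sets depends on the arrival order.

\paragraph{The switch.}
When $m\ge1$, let $J$ be the first erroneous arrival. Let $F$ and $Z$ be the sets
of candidates arriving before and after $J$, respectively, and put
\[
r=|P\setminus F|,\qquad D=|Q\cap F|.
\]
The algorithm accepts $P\cap F$ and reaches $J$ with $r$ free slots, having wasted
$D$. If $r\ge1$, it accepts $J$ and runs $\K_{r-1}$ on $Z$. Let $\mathcal H$ be the
sequence of arrivals up to and including $J$. It determines $F$, $Z$, $r$, and $D$,
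and given $\mathcal H$ all orders of $Z$ are equally likely. An accurate candidate
$i$ lies in $F$ exactly when it is the earliest member of $M\cup\{i\}$, so
\begin{equation}\label{eq:early}
\Prob(i\in F)=\frac1{m+1}\qquad\text{for } i\notin M.
\end{equation}

We now show that $Q$ and $L$ are small, bound the loss given $\mathcal H$, and take
the average.

\section{Any number of erroneous candidates}\label{sec:any}

Both bounds in the first lemma are proportional to $m$. The probability
in~\eqref{eq:early} will cancel this factor.

\begin{lemma}\label{lem:benchmark}
For every $m\ge0$, we have $|Q|\le m$ and $w(L)\le(m/k)\,w(B)$.
\end{lemma}
\begin{proof}
Delete $M$ from the list. Both $B\setminus M$ and $P\setminus M$ are initial
segments of what remains, the former by definition and the latter
by~\eqref{eq:pair} and the tie rule. Their lengths $b=|B\setminus M|$ and
$a=|P\setminus M|$ lie between $k-m$ and $k$. Hence $|Q|=\max\{0,a-b\}\le m$. The
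set $L$ is empty unless $b>a$, and then it consists of the $b-a$ lightest of the
$b$ members of $B\setminus M$. In that case
\[
w(L)\le\left(1-\frac ab\right)w(B)\le\left(1-\frac ak\right)w(B)\le\frac mk\,w(B),
\]
as required.
\end{proof}

For the rest of this section assume $m\ge1$. Set $\lambda=1$ if $r\le1$, and
otherwise
\[
\lambda=\min\left\{1,\ \frac5{\sqrt{r-1}}+\frac{D+1}{r}\right\}.
\]
The first summand is the loss of the fallback. The second pays for the $D$ wasted
slots and the slot given to $J$.

\begin{lemma}\label{lem:conditional}
If $m\ge1$, then $\E[v(A)\mid\mathcal H]\ge(1-\lambda)\,w(B)-w(L\cap F)$.
\end{lemma}
\begin{proof}
The claim is trivial if $\lambda=1$, so let $\lambda<1$; in particular $r\ge2$. Put
$C=B\cap Z$. Of the $k-r$ candidates accepted before $J$, all but $D$ belong to
$B$, so $|C|\le r+D$. Keeping the best $r-1$ members of $C$, or all of them if
there are fewer, shows that
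\[
\OPT_{r-1}(Z)\ge\frac{r-1}{r+D}\,v(C)\ge\left(1-\frac{D+1}r\right)w(C).
\]
By~\eqref{eq:kleinberg} and $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$, the fallback
collects at least $(1-\lambda)w(C)$ in conditional expectation. Every member of
$B\setminus C$ equals $J$, lies in $P\cap F$, or lies in $L\cap F$. The first two
kinds are accepted, so the value collected before the fallback starts is at least
$w(B\setminus C)-w(L\cap F)$. Adding the two contributions proves the claim.
\end{proof}

The variables $r$ and $D$ are in general dependent, but a cutoff at $\sqrt k$ lets
us average them separately.

\begin{lemma}\label{lem:average}
If $m\ge1$, then $\E[\lambda]\le14/\sqrt k$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:benchmark} and~\eqref{eq:early} give $\E[D]=|Q|/(m+1)<1$.

Fix one $j\in M$ and $k-1$ members of $P\setminus\{j\}$, and let $X$ count how many
of them arrive after $j$. The arrival rank of $j$ among these $k$ candidates is
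uniform, so $X$ is uniform on $\{0,\ldots,k-1\}$. Nobody who arrives after $j$ is
in $F$, so $r\ge X$. When $X>\sqrt k$, we therefore have $r\ge X\ge2$ and
\[
\lambda\le\frac5{\sqrt{X-1}}+\frac{D+1}{\sqrt k}.
\]
When $X\le\sqrt k$, we use $\lambda\le1$. Since
$\sum_{y=1}^k y^{-1/2}\le2\sqrt k$, it follows that
\[
\E[\lambda]\le\frac{\sqrt k+1}{k}+\frac1k\sum_{y=1}^{k}\frac5{\sqrt y}
+\frac{\E[D]+1}{\sqrt k}\le\frac{2+10+2}{\sqrt k},
\]
which is the stated bound.
\end{proof}

\section{Completing the main proof}\label{sec:mainproof}

\subsection{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
If $m=0$, then $A=P$. Lemma~\ref{lem:benchmark} gives $P\setminus B=Q=\varnothing$,
so $P=B$ and
\begin{equation}\label{eq:noerror}
v(P)=w(B)\ge\frac{1-\theta}{1+\theta}\OPT.
\end{equation}
If $m\ge1$, then Lemma~\ref{lem:benchmark} and~\eqref{eq:early} give
$\E[w(L\cap F)]=w(L)/(m+1)\le w(B)/k$. By Lemmas~\ref{lem:conditional}
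and~\ref{lem:average},
\[
\E[v(A)]\ge\left(1-\frac{14}{\sqrt k}-\frac1k\right)w(B)
\ge\left(1-\frac{15}{\sqrt k}\right)w(B).
\]
The first inequality of the theorem now follows from~\eqref{eq:Bvalue}, or from
$v(A)\ge0$ if $1-15/\sqrt k<0$. The second holds because $1-2\theta\le\alpha\le1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
If $\eps\le\theta$, the algorithm never switches, and $A=P$ on every arrival order.
No candidate is erroneous at threshold $\eps$, so~\eqref{eq:noerror} holds with
$\eps$ in place of $\theta$. The loss is thus at most $2\eps$, and $v(A)=\OPT$ when
$\eps=0$.

If $\eps>\theta$, then Theorem~\ref{thm:robust} and $v(A)\ge0$ bound the loss by
\[
\min\left\{1,2\theta+\frac{15}{\sqrt k}\right\}
\le\min\left\{2,\frac{32}{\sqrt k}\right\}=4\theta.
\]
In both cases the loss is at most $4\min\{\theta,\eps\}\le\min\{32/\sqrt k,4\eps\}$,
and it never exceeds $1$.
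\end{proof}

\section{Extension: Error relative to the predicted cutoff}\label{sec:cutoff}

Yuan et al.\ also analyze a variant that compares each value with
$\tau=\min_{i\in P}\vhat_i$ in place of its own prediction~\cite[Theorem~3]{yuan2026}.
They add a matching argument for this purpose. The proof above covers the variant
as it stands. For $\delta\ge0$, let
\[
M_\delta=\{i\in P:(1+\delta)v_i<\tau\}\cup\{j\notin P:(1-\delta)v_j>\tau\}.
\]
The \emph{cutoff error} $\eta$ is the least $\delta\ge0$ with
$M_\delta=\varnothing$, or $\infty$ if there is none. Thus $M_\delta$ is empty
exactly when $\delta\ge\eta$.

\begin{theorem}[Yuan et al.~\cite{yuan2026}]\label{thm:cutoff}
Let $\theta=\min\{1/2,8/\sqrt k\}$, and change Algorithm~\ref{alg:learned} so that
the switch is triggered by the first arrival from $M_\theta$. Then
Theorem~\ref{thm:main} holds with $\eta$ in place of $\eps$. Moreover, if
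$\eta\le\theta$, then $A=P$ and $v(A)\ge\frac{1-\eta}{1+\eta}\OPT$.
\end{theorem}
\begin{proof}
The proofs of Theorem~\ref{thm:robust} and~\eqref{eq:noerror} use only that the
switch is triggered by a fixed set $M$ satisfying~\eqref{eq:pair}. For every
$\theta\in[0,1)$ the set $M=M_\theta$ qualifies, because
$(1+\theta)v_i\ge\tau\ge(1-\theta)v_j$ for $i\in P\setminus M$ and
$j\notin P\cup M$. The proof of Theorem~\ref{thm:main}, read with $\eta$ for
$\eps$, then gives both claims.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Classical secretary selection.}
Dynkin~\cite{dynkin1963} analyzed the problem of choosing one candidate. For $k$
choices, Kleinberg~\cite{kleinberg2005} showed that the best possible loss has
order $k^{-1/2}$, and Qiao and Zhang~\cite{qiao2026} attain this order with
logarithmic memory.

\paragraph{Earlier analyses of Learned Kleinberg.}
The model, the algorithm, and the bound~\eqref{eq:noerror} are due to Fujii and
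Yoshida~\cite{fujii2024}. Theorems~\ref{thm:main} and~\ref{thm:cutoff} are due to
Yuan et al.~\cite{yuan2026}. We keep the plan of their few-error argument: fix a
benchmark, condition on the switch, and average. In particular,
Lemma~\ref{lem:conditional} adapts their Lemma~2. They also compare the free
capacity with a uniform variable and sum the fallback's loss against it, building
on a reduction to $m=1$ in~\cite{fujii2024}. They reach that comparison by coupling
binomial mixtures, whereas Lemma~\ref{lem:average} reads it off the permutation.
Versions of~\eqref{eq:pair} and~\eqref{eq:early} occur in both papers.

Our main change is to replace their benchmark $(P\setminus M)\cup(O\cap M)$ by the
discounted one and to charge only for the disagreements that precede the switch.
Their value loss of $m/k$ becomes at most $1/k$ in expectation, and their excess of
up to $m+1$ benchmark members becomes at most $D+1$, whose mean is below $2$. This
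is why no separate argument is needed for large $m$.

\paragraph{Other problems with candidate-value predictions.}
Beyhaghi, He, and Musco~\cite{beyhaghi2026} apply a switching rule to matroid,
fractional knapsack, and matching constraints. They too add the value gained before
the switch to the value available after it, and they count conflicting items that
arrive early. Their worst-case ratio is the constant $1/(2(e+1))$. For a single
choice, Chen and Tang~\cite{chen2026} determine the best worst-case ratio, about
$0.306$, among algorithms that are optimal under exact predictions.

\section*{AI Disclosure}
The proof and the text of this paper were produced by Claude, an AI system.

\end{document}
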